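# Overcounting of Backward Responsibility by Power Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward responsibility explains a safety violation by scoring the states of a transition system with a power index. Shapley scores add up to at most 1. We investigate how much of this guarantee survives for other indices in the pessimistic setting.

Call a set of states *exclusive* if no run visits two of them. We prove that, in acyclic systems, the Banzhaf scores of an exclusive set add up to at most 1. The Banzhaf total is then at most the length $h$ of a longest counterexample, which is tight up to a factor of $2+o(1)$.

The Banzhaf value forms coalitions by fair coin tosses, and we show that every fixed bias $p\notin\{0,\frac12,1\}$ destroys these bounds. We construct acyclic $n$-state systems in which an exclusive set receives responsibility $\Omega(\sqrt n)$ and $2^{\Omega(h)}$. Both rates are optimal, even among systems with cycles. For every mixture of biases, we determine the worst case for exclusive sets in acyclic systems up to an additive 1, and exactly if the mixture has no atom at $0$, $\frac12$ or $1$. We also derive tight variance bounds for the existing sampling algorithm. Whether the Banzhaf upper bounds hold with cycles remains open.

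## 1 Introduction

A developer who receives a counterexample from a model checker wants to know which choices in the system matter for the failure. Baier et al. (2024) answer this with *backward responsibility*. A coalition of states wins if it can prevent the failure, and a power index turns the winning coalitions into one score per state. The scores are easiest to read when they are shares of a single failure. Baier et al. prove this *efficiency* property for the Shapley value and remark that other indices lack it. We ask how badly it can fail.

For arbitrary voting games, the answer is classical: Banzhaf scores in the majority game on $n$ players sum to $\Theta(\sqrt n)$ (Dubey and Shapley 1979). This example does not transfer directly to transition systems. Any state added to count the votes is itself a player, and it may belong to either side.

Consider the railway network of Baier et al., with counterexample $s_1s_2\bot$ and transitions

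$$s_1\to s_2,s_3,\qquad s_2\to\top,\bot,\qquad s_3\to\top,\bot .$$

Here $\top$ is the destination and $\bot$ is an accident. A coalition wins if it contains $s_2$, or both $s_1$ and $s_3$. The Banzhaf scores of $s_1,s_2,s_3$ are $\frac14,\frac34,\frac14$, so their total exceeds 1. However, no train passes both $s_2$ and $s_3$, and these two alternatives receive exactly 1 together. If each switch joins the coalition with probability $\frac14$ instead of $\frac12$, they receive $\frac98$. Both observations are instances of general phenomena.

**Main Contributions:** Section 3 introduces exclusive sets. Section 4.1 proves that the Banzhaf value never gives such a set more than 1 in an acyclic system. Section 4.2 constructs optimal counterexamples to this bound for every bias $p\notin\{0,\frac12,1\}$, and Section 4.3 treats mixtures of biases. Section 5 applies the results to sampling. Table 1 gives an overview.

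| Index | Systems | Exclusive set | All states |
|---|---|---|---|
| Shapley (known) | all | $1$ | $1$ |
| Banzhaf | acyclic | $1$ | between $h/2-O(\log h)$ and $h$ |
| Fixed bias $p\notin\{0,\frac12,1\}$ | acyclic or all | $\Theta(\sqrt n)$, $2^{\Theta(h)}$ | $\Theta(\sqrt n)$, $2^{\Theta(h)}$ |
| Mixture $\mu$ without atoms at $0,\frac12,1$ | acyclic or all | $D(\mu)$ | $D(\mu)$ |

*Table 1: Worst-case sums of pessimistic responsibility, given a bound on either the number $n$ of states or the depth $h$. The quantity $D(\mu)$ is the maximal density of $\mu$ (Definition 12).*

**Other Related Work:** Mascle et al. (2021) introduced the forward version of responsibility, and Baier et al. (2025) extended the backward version beyond safety. Both use the Shapley value. Bahmani et al. (2026) study the complexity of games in which the owners of states are drawn at random. Machta et al. (2011) observe that randomly wired circuits of two-input AND and OR gates behave differently when the two gate types are equally likely. Our upper bounds concern worst-case wiring and unbounded branching.

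Three of our techniques have earlier sources. Replacing a fair choice by a random parity is the idea behind the cancellative representation of threshold voter models (Cox and Durrett 1991). The shrinking random layers in Theorem 10 follow the amplification method of Valiant (1984) and Hoory, Magen, and Pitassi (2006). The encoding in Proposition 11 is in the style of Razborov's (1995) proof of the switching lemma.

## 2 Preliminaries

*Transition systems.* A transition system has a finite set $S$ of $n$ states, an initial state $s_0$, a set of bad states, and a transition relation in which every state has a successor. Runs are infinite paths from $s_0$. A *counterexample* $\rho=\rho_0\ldots\rho_k$ is a path from $s_0$ without repeated states whose only bad state is $\rho_k$. An *instance* is a system together with a counterexample. We assume $k\ge1$, since otherwise all scores are 0.

The *depth* $h$ is the largest number of transitions in any counterexample of the system. A *sink* is a state whose only successor is itself. The system is *acyclic* if its only cycles are the loops at sinks.

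*Pessimistic responsibility.* Given a coalition $C\subseteq S$, player *Safe* moves at the states of $C$ and player *Reach* moves elsewhere. At a state $\rho_i\notin C$ with $i<k$, the move to $\rho_{i+1}$ is forced. We set $v(C)=1$ if *Safe* can avoid the bad states forever from $s_0$, and $v(C)=0$ otherwise. This monotone function is the pessimistic game of Baier et al. (2024). A state $s$ is *critical* for $C$ if $v(C\cup\{s\})\ne v(C\setminus\{s\})$.

*Power indices.* A *$p$-random* coalition contains each state independently with probability $p$. Let $\mathcal B_p(s)$ be the probability that $s$ is critical for it. For a probability measure $\mu$ on $[0,1]$, put

$$\mathcal R_\mu(s)=\int\mathcal B_p(s)\,d\mu(p).$$

This is the general power index with weights $w_i=\int p^i(1-p)^{n-1-i}d\mu(p)$. Every family of general power indices that has non-negative weights and is unaffected by adding null players has this form (Dubey, Neyman, and Weber 1981).

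The Banzhaf value is $\mathcal B=\mathcal B_{1/2}$, and the uniform measure gives the Shapley value $\mathcal S$. For a set $A$, we write $\mathcal R(A)=\sum_{s\in A}\mathcal R(s)$. Efficiency states that $\mathcal S(S)=v(S)-v(\varnothing)\le1$. We write $[\cdot]$ for the indicator of a condition. Constants in asymptotic notation may depend on $p$.

The next lemma is standard (see O'Donnell 2014).

**Lemma 1.** Let $|X|=m$, let $f\colon2^X\to[0,1]$, and let $C\subseteq X$ be $p$-random with $0<p<1$. Then

$$\sum_{s\in X}\mathbb E\big[f(C\cup\{s\})-f(C\setminus\{s\})\big]=\frac{\operatorname{Cov}(f(C),|C|)}{p(1-p)}\le\sqrt{\frac{m}{4p(1-p)}}.$$

*Proof.* The summand for $s$ equals $\operatorname{Cov}(f(C),[s\in C])/(p(1-p))$. The inequality is Cauchy–Schwarz. ∎

*Plain games.* A *plain game* is played on a graph in which some states are *terminals* of value 0 or 1. There are no forced moves. A play stops at the first terminal, and *Reach* wins exactly if it stops at a terminal of value 0. For a coalition $C$, a state has *value* 1 if *Safe* wins from it, and 0 otherwise.

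A non-terminal state takes the maximum of its successors' values if it is in $C$, and the minimum otherwise. We call it *split* if its successors have different values. Thus

$$\operatorname{val}(u)=\begin{cases}[u\in C]&\text{if $u$ is split,}\\ \text{the common value of its successors}&\text{otherwise.}\end{cases}\tag{1}$$

## 3 Exclusive Sets and Overcounting

**Definition 2 (Overcounting).** A set $A\subseteq S$ is *exclusive* if no run visits two distinct states of $A$. The *overcounting factor* $\Lambda(\mu)$ is the supremum of $\mathcal R_\mu(A)$ over all acyclic instances and their exclusive sets $A$.

**Example 3.** In the railway network, $A=\{s_2,s_3\}$ is exclusive and $\mathcal B_p(A)=(1-p^2)+p(1-p)$. A system with a single switch leading to $\top$ and $\bot$ shows that $\Lambda(\mu)\ge1$ for every $\mu$.

For upper bounds, we express $v$ through plain games. For $0\le i<k$, let $G_i$ be the plain game on the system in which $\rho_0,\ldots,\rho_{i-1}$ are terminals of value 1, while $\rho_{i+1},\ldots,\rho_k$ and all bad states are terminals of value 0. Let $v_i(C)$ be the value of $\rho_i$ in $G_i$.

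**Lemma 4.** We have $v=\max_{0\le i<k}v_i$.

*Proof.* Suppose $v(C)=1$, and let $\rho_i$ be the last state of $\rho$ in the winning region of *Safe*. Then $i<k$. Also $\rho_i\in C$, since otherwise its forced successor would be winning. Her winning strategy from $\rho_i$ stays in the winning region, so it wins $G_i$.

Conversely, suppose $v_i(C)=1$. Then $\rho_i\in C$, because $\rho_{i+1}$ has value 0. *Safe* follows $\rho$ at $\rho_0,\ldots,\rho_{i-1}$, where *Reach* cannot deviate, and uses her strategy from $G_i$ elsewhere. No bad state is reached. ∎

For lower bounds, we go in the other direction. A *network* is an acyclic plain game with a root and two terminals $\top,\bot$ of values $1,0$. Let $b_p(s)$ be the probability that $s$ is critical for the value of the root under a $p$-random coalition.

To *wrap* a network with $L\ge1$ states, add $\rho_0,\ldots,\rho_{L-1}$ and put $\rho_L=\bot$. Give each new state $\rho_i$ transitions to $\rho_{i+1}$ and to the root. Make $\top$ and $\bot$ sinks, with $\bot$ the only bad state. The result is an acyclic instance with counterexample $\rho_0\ldots\rho_L$.

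**Lemma 5.** After wrapping, every state $s$ of the network satisfies $\mathcal B_p(s)=(1-(1-p)^L)\,b_p(s)$. Exchanging $\top$ and $\bot$ in a network turns $b_p$ into $b_{1-p}$.

*Proof.* A coalition wins the instance exactly if it contains a new state and the root has value 1. For the second claim, exchanging the terminals and complementing the coalition complements every value, by (1). ∎

## 4 Bounds

### 4.1 The Banzhaf Value

When coalitions are formed by fair coins, rule (1) is equal in distribution to a random linear rule over $\mathbb F_2$. This yields the following bound.

**Theorem 6 (Efficiency on exclusive sets).** In an acyclic instance, every exclusive set $A$ satisfies $\mathcal B(A)\le1$.

*Proof.* Unreachable states, bad states and sinks are never critical, so we remove them from $A$. No state of $A$ is then reachable from another.

Let $G$ be the plain game in which the bad states and all states of $\rho$ are terminals of value 0, and the remaining sinks are terminals of value 1. For $i<k$, add a non-terminal copy $\rho_i'$ of $\rho_i$, with the same successors and owner and without predecessors.

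By acyclicity, no successor of $\rho_i$ can reach $\rho_0,\ldots,\rho_i$. Hence $\rho_i'$ has value $v_i(C)$. By Lemma 4, $v(C)=0$ exactly if all copies have value 0. If $A$ contains some $\rho_i$, we replace it by its copy.

Let $U$ be the set of states reachable from $A$ in $G$ by a non-empty path. It is disjoint from $A$. We condition on $C\cap U$ and prove the bound for each outcome. This fixes the values in $U$, and therefore the set $A'\subseteq A$ of split states. The states of $A\setminus A'$ have fixed values and are not critical. The values of the states in $A'$ are their membership bits, which form a uniform vector $x\in\mathbb F_2^{A'}$.

Let $g(x)$ be the conditional probability that $v(C)=0$, given $x$. By monotonicity, the conditional expected number of critical states in $A$ is

$$\Phi(g)=2\sum_{s\in A'}\mathbb E_x\big[g(x)(-1)^{x_s}\big].$$

For each non-terminal $u\notin U\cup A$, choose independently a uniformly random subset $O_u$ of its successors of odd size. Replace rule (1) at $u$ by

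$$\operatorname{val}(u)=\sum_{w\in O_u}\operatorname{val}(w)\pmod 2.\tag{2}$$

If the successors agree, (2) returns their common value. Otherwise, fix one successor of each value. Toggling the membership of both in $O_u$ is a bijection on odd subsets that flips the sum, so (2) returns a fair bit. Rule (1) behaves in the same way in both cases. By induction in reverse topological order, the joint distribution of all values is unchanged for each fixed $x$.

Once the sets $O_u$ are fixed, every value is an affine function of $x$. The vectors $x$ for which all copies have value 0 therefore form an affine subspace $V$, possibly empty. Hence $g$ is a convex combination of indicators $\mathbf 1_V$. As $\Phi$ is linear, it suffices to bound $\Phi(\mathbf 1_V)$.

Let $V$ be non-empty of codimension $c$. Each coordinate is either balanced or constant on $V$, and at most $c$ coordinates are constant. A balanced coordinate contributes 0 to $\Phi(\mathbf 1_V)$, and a constant one contributes at most $2\cdot2^{-c}$. Thus $\Phi(\mathbf 1_V)\le 2c\,2^{-c}\le1$. ∎

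Example 3 attains the bound. The theorem also lets us compare Banzhaf scores with visiting probabilities.

**Corollary 7.** For every acyclic instance, there is a probability distribution on the counterexamples of the system that visits each state $s$ with probability at least $\mathcal B(s)$. In particular, $\mathcal B(S)\le h$.

*Proof.* Turn the bad states into sinks, which changes neither $v$ nor the counterexamples. Order the states of positive responsibility by reachability. Each of them is non-bad, is reachable from $s_0$, and can reach a bad state. Every chain therefore lies on a counterexample, and every antichain is exclusive.

Put $K=2^{n-1}$ and replace each $s$ by $K\mathcal B(s)$ mutually incomparable copies. By Theorem 6, antichains now have at most $K$ elements. By the theorem of Dilworth (1950), the order can be partitioned into $K$ chains, some possibly empty. Choose one uniformly and extend it to a counterexample. The last claim follows because a counterexample has at most $h$ non-bad states. ∎

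**Example 8.** Take the complete binary tree of height $d$ and give each leaf the successors $\top,\bot$. For $p=\frac12$, disjoint subtrees have independent fair values. An inner state is split with probability $\frac12$, and each ancestor passes on a change of value with probability $\frac12$. Every inner level thus contributes $\frac12$ to the sum of the $b_{1/2}(s)$, and the leaves contribute 1.

Wrapping gives depth $h=L+d+1$ and $\mathcal B(S)\ge(1-2^{-L})(d/2+1)$. For $L=\lceil\log_2h\rceil$, this is $h/2-O(\log h)$.

### 4.2 Biased Coins

We now show that any bias allows a network to count votes, although the counting states are randomly owned.

A *gadget* is an acyclic collection of fresh states whose successors are fresh states, terminals or designated *inputs*. The values of the inputs do not depend on who owns the fresh states. Inputs may be identified with each other or with terminals, since repeated successors do not affect (1).

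**Lemma 9.** Let $\eta>0$, and let the fresh states be owned $p$-randomly.

(a) For $\theta\in(0,1)$ and $\delta>0$, there is a gadget without inputs, a *$\theta$-detector*, whose output has value $[p>\theta]$ with probability at least $1-\eta$ whenever $|p-\theta|\ge\delta$.

(b) For $p_0>\frac12$ and $1\le t\le m$, there is a gadget with $m$ inputs and a non-empty set $Q$ of outputs, a *$t$-counter*, with the following properties. For all $p\ge p_0$ and all fixed input values $x$, with probability at least $1-\eta$,
$$\min_{u\in Q}\operatorname{val}(u)=[x_1+\dots+x_m\ge t].$$
If all inputs have value 0, then so do all outputs.

*Proof.* Take a triangle of positions $(j,i)$ with $0\le i\le j\le d$. For $j<d$, position $(j,i)$ is a fresh state with successors $(j+1,i)$ and $(j+1,i+1)$. For some $1\le\ell\le d$, identify the first $d+1-\ell$ positions of row $d$ with a state $a$, and the last $\ell$ with a state $a'$.

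If $a$ and $a'$ agree, the apex $(0,0)$ has their value. Suppose their values are 1 and 0. Every row then consists of ones followed by zeros. If a row contains both values, exactly one state in the row above is split. That row has one zero fewer if this state is in $C$, and one 1 fewer otherwise. The apex thus has value 1 exactly if $\ell$ successes occur before $d+1-\ell$ failures, which has probability $\Pr[\operatorname{Bin}(d,p)\ge\ell]$.

For (a), take $a=\top$, $a'=\bot$, $\ell=\lceil\theta d\rceil$ and $d$ large.

For (b), take $d$ odd and $\ell=(d+1)/2$. The triangle is now symmetric in $a,a'$. By Hoeffding's inequality, it computes their disjunction with error at most $e^{-2d(p_0-1/2)^2}$. Use such triangles to compute the disjunction of every set of $m-t+1$ inputs, and let $Q$ consist of the results. These disjunctions all hold exactly if at least $t$ inputs are 1. For large $d$, a union bound gives error at most $\eta$. The last claim follows from (1), as no terminals are used. ∎

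Counters are large. To reach the optimal rate, we use counters of constant size and arrange them in shrinking layers.

**Theorem 10 (Overcounting under any bias).** Fix $p\in(0,1)\setminus\{\frac12\}$. For every sufficiently large power of two $m$, there is an acyclic instance with $\Theta(m)$ states, depth $O(\log m)$ and out-degree $O(1)$ that has an exclusive set $A$ with $\mathcal B_p(A)=\Omega(\sqrt m)$.

*Proof.* By Lemma 5, we may assume $p>\frac12$, construct a network with $b_p(A)=\Omega(\sqrt m)$, and wrap it with $L=1$.

*The amplifier.* Take a counter for the majority of an odd number of inputs, and add a *top* state with successors $Q\cup\{\top\}$. Call this gadget $H$. Let $\varphi(q)$ be the probability that the top has value 1 when the inputs are independent bits of mean $q$. Then $\varphi$ is a polynomial, is non-decreasing on $[0,1]$, and is within $\eta$ of

$$p+(1-p)\Pr[\text{the majority of the inputs is }1].$$

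Let $\delta=(1-p)/52$. With sufficiently many inputs and small $\eta$, we have $\varphi(\frac12+\delta)-\varphi(\frac12-\delta)\ge(1-p)/2=26\delta$. Hence $\varphi'(q^*)\ge13$ for some $q^*\in[\frac13,\frac23]$. Fix $\gamma\in(0,\frac13)$ such that $\varphi'\ge12$ on $[q^*-\gamma,q^*+\gamma]$. All these choices depend only on $p$.

*The network.* Put $\Delta_j=2^j/\sqrt{\gamma m}$, and let $J$ be the largest integer with $\Delta_J\le\gamma$. For large $m$, we have $1\le 2^J\le\sqrt m$ and $\Delta_J>\gamma/2$. Put $y_0=p$ and $y_j=\varphi(q^*)$ for $j\ge1$.

Layer 0 is a set $A$ of $m$ states with successors $\top,\bot$. It is exclusive. For $1\le j\le J$, layer $j$ consists of the tops of $m2^{-j}$ copies of $H$. Each input of a copy in layer $j+1$ is independently identified with

- a uniformly random state of layer $j$, with probability $\frac13$;
- $\top$, with probability $q^*-y_j/3$;
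- $\bot$, with the remaining probability.

These are valid probabilities because $q^*\in[\frac13,\frac23]$. The root is a uniformly random state of layer $J$. Every outcome has the required size, depth and out-degree.

*Amplification.* Probabilities now range over both the wiring and the coalition. Let $Y_j$ be the fraction of states of value 1 in layer $j$. Given the values in layers $0,\ldots,j$, those in layer $j+1$ are independent with mean $\varphi(q^*+(Y_j-y_j)/3)$.

If $j<J$ and $Y_j\ge y_j+\Delta_j$, this mean is at least $y_{j+1}+4\Delta_j$. By Chebyshev's inequality, $Y_{j+1}\ge y_{j+1}+\Delta_{j+1}$ then fails with probability at most

$$\frac{1}{4m2^{-j-1}(2\Delta_j)^2}=\frac{\gamma}{8}\,2^{-j}.$$

These probabilities sum to at most $\gamma/4$. The same argument applies to downward deviations.

Given $C\cap A$, the probability that the root has value 1 is a non-decreasing function $g$ of $Y_0$, by symmetry and monotonicity. It equals the conditional mean of $Y_J\in[0,1]$. Therefore

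$$g(y)\ge y_J+\gamma/4\ \text{ for }y\ge p+\Delta_0,\qquad g(y)\le y_J-\gamma/4\ \text{ for }y\le p-\Delta_0.$$

Let $Y_0'$ be an independent copy of $Y_0$. By Lemma 1, the average of $b_p(A)$ over the wiring is

$$\frac{m}{2p(1-p)}\,\mathbb E\big[(g(Y_0)-g(Y_0'))(Y_0-Y_0')\big].$$

The product inside the expectation is non-negative. It is at least $\gamma\Delta_0$ if $Y_0\ge p+\Delta_0$ and $Y_0'\le p-\Delta_0$. By the central limit theorem, the probability of this event is bounded below by a positive constant. The average is thus $\Omega(m\Delta_0)=\Omega(\sqrt m)$, and some wiring attains it. ∎

Neither rate can be improved, even if we allow cycles and sum over all states.

**Proposition 11.** Let $0<p<1$ and $\lambda=\min(p,1-p)$. Every instance satisfies

$$\mathcal B_p(S)\le\min\left\{\sqrt{\frac{n}{4p(1-p)}},\ h\left(\frac4\lambda\right)^h\right\}.$$

*Proof sketch.* The first bound is Lemma 1. For the second, we change the owners along a path to the critical state so that the path can be recovered from two bits per step. The full proof is in the appendix. ∎

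### 4.3 Mixtures

**Definition 12 (Maximal density).** Let $D(\mu)\in[0,\infty]$ be the supremum of $\mu(I)/|I|$ over all closed intervals $I\subseteq(0,1)\setminus\{\frac12\}$ of positive length $|I|$.

**Theorem 13 (Characterisation of overcounting).** For every probability measure $\mu$ on $[0,1]$,

$$D(\mu)\le\Lambda(\mu)\le D(\mu)+\mu(\{0,\tfrac12,1\}).$$

If $\mu(\{0,\frac12,1\})=0$, then also $\mathcal R_\mu(S)\le D(\mu)$ in every instance, with or without cycles.

*Proof. Upper bounds.* Assume $D(\mu)<\infty$. On $(0,1)\setminus\{\frac12\}$, the measure $\mu$ is at most $D(\mu)$ times the uniform measure. This part of $\mu$ contributes at most $D(\mu)\mathcal S(S)\le D(\mu)$ to $\mathcal R_\mu(S)$.

It remains to check that $\mathcal B_p(A)\le1$ for exclusive $A$ and $p\in\{0,\frac12,1\}$. For $p=\frac12$, this is Theorem 6. The states critical for $\varnothing$ all lie on $\rho$. If some state is critical for $S$, then $v(S)=1$, and all such states lie on the run produced by a winning strategy for $S$. In both cases, $A$ contains at most one critical state.

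*Lower bound.* If $\mu$ has an atom in $(0,1)\setminus\{\frac12\}$, Theorem 10 gives $\Lambda(\mu)=\infty$. Assume that it has none and that $D(\mu)>0$.

Fix $0<D'<D(\mu)$, $\varepsilon\in(0,1)$ and an interval $I=[\alpha,\beta]$ as in Definition 12 with $\mu(I)>D'|I|$. We construct networks in which $\int_Ib_p(A)\,d\mu(p)$ is at least $D'$ up to an arbitrarily small loss. This suffices by Lemma 5, since the wrapping factor tends to 1 uniformly on $I$. By the same lemma, we may reflect $\mu$ and assume $\alpha>\frac12$. Bisecting $I$ repeatedly and keeping a half of larger mass, we may also assume $(1-\beta)/(1-\alpha)\ge1-\varepsilon$.

A single counter loses a factor $1-p$, because the state reading its outputs must belong to *Reach*. We recover this loss with $r$ counters that act in successive ranges of $p$.

*Choosing the ranges.* The function $F(x)=\mu([\alpha,x])-D'(x-\alpha)$ is continuous on $I$, and $F(\alpha)=0<F(\beta)$. For $1\le i\le2r$, let $\tau_i$ be the first point where it reaches $iF(\beta)/(2r)$. The intervals $I_j=[\tau_{2j-1},\tau_{2j}]$, for $1\le j\le r$, are disjoint and increasing, and satisfy $\mu(I_j)>D'|I_j|$.

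*Choosing the thresholds.* Let $\kappa_{m,t}(p)=m\Pr[\operatorname{Bin}(m-1,p)=t-1]$. There are $m|I_j|+O(1)$ integers $t$ with $t/m\in I_j$. The average of $\int_{I_j}\kappa_{m,t}\,d\mu$ over them is

$$\frac{m}{m|I_j|+O(1)}\int_{I_j}\Pr\left[\frac{\operatorname{Bin}(m-1,p)+1}{m}\in I_j\right]d\mu(p).$$

This tends to $\mu(I_j)/|I_j|$ by the law of large numbers and dominated convergence, as the endpoints have no mass. For large $m$, we can thus choose $t_1,\ldots,t_r$ with

$$t_j/m\in I_j\qquad\text{and}\qquad\int_{I_j}\kappa_{m,t_j}\,d\mu>D'.\tag{3}$$

We take $m$ so large that also $\Pr[\operatorname{Bin}(m,p)<t_i]\le\varepsilon/r$ whenever $p\in I_j$ and $i<j$.

*The network.* Use Lemma 9 with $\eta=\varepsilon/(2r)$ and $p_0=\alpha$. Let $e_1=\top$. For $j\ge2$, choose $\theta_j$ strictly between $I_{j-1}$ and $I_j$, and let $e_j$ be the output of a $\theta_j$-detector that is accurate on $I_1\cup\dots\cup I_r$.

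For each $j$, take a set $A_j$ of $m$ states with successors $e_j,\bot$, and a $t_j$-counter with inputs $A_j$ and outputs $Q_j$. Put $z_0=\top$, and add a state $z_j$ with successors $Q_j\cup\{z_{j-1}\}$. The root is $z_r$. The set $A=\bigcup_jA_j$ is exclusive, because its states lead only to detectors and terminals.

*Counting critical states.* Let $p\in I_j$ and $s\in A_j$. Consider the following events.

1. Exactly $t_j-1$ states of $A_j\setminus\{s\}$ are in $C$.
2. For every $i<j$, at least $t_i$ states of $A_i$ are in $C$.
3. We have $z_j\notin C$ and $z_{j+1},\ldots,z_r\in C$.
4. All detectors and the first $j-1$ counters are correct, and counter $j$ is correct for both owners of $s$.

The first three events are independent. Their probabilities are $\kappa_{m,t_j}(p)/m$, at least $1-\varepsilon$, and $(1-p)p^{r-j}$. Given the owners of $A$ and of the $z_i$, the fourth has probability at least $1-2r\eta=1-\varepsilon$.

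Suppose all four occur. Then $z_0,\ldots,z_{j-1}$ have value 1, and $z_j$ has value $[s\in C]$. For $i>j$, the state $e_i$ has value 0, and so do all states of $A_i$ and $Q_i$. As $z_i\in C$, it copies the value of $z_{i-1}$. Hence $s$ is critical.

Summing over $s$ and $j$ and using (3), we obtain

$$\int_Ib_p(A)\,d\mu(p)\ \ge\ (1-\varepsilon)^2D'(1-\beta)\sum_{j=1}^r\alpha^{r-j}\ \ge\ (1-\varepsilon)^3(1-\alpha^r)D'.$$

Let $r\to\infty$, then $\varepsilon\to0$, and finally $D'\to D(\mu)$. ∎

Thus $\Lambda(\mu)$ is finite exactly if $\mu$ consists of a bounded density and atoms at $0,\frac12,1$. Among measures without these atoms, only the uniform one has $D(\mu)\le1$, so only the Shapley value avoids overcounting. For instance, the density $16(1-p)^{15}$, which favours small coalitions, has overcounting factor exactly 16.

## 5 Consequences for the Stochastic Algorithm

The algorithm of Baier et al. (2024) samples coalitions separately for each size, in proportion to the weight of that size. Let $\pi_i=\binom{n-1}{i}w_i$, and let $a_i(s)$ be the fraction of $i$-element subsets of $S\setminus\{s\}$ for which $s$ is critical. The responsibility of $s$ is $\sum_i\pi_ia_i(s)$.

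Estimate each $a_i(s)$ from $\lceil N\pi_i\rceil$ independent samples. As $N\to\infty$, the mean squared errors of all states sum to $(\sigma^2+o(1))/N$, where

$$\sigma^2=\sum_{s\in S}\sum_{i=0}^{n-1}\pi_i\,a_i(s)(1-a_i(s)).$$

**Proposition 14.** For the Shapley value, $\sigma^2\le1$. For the Banzhaf value on acyclic instances, the worst case of $\sigma^2$ is $\Theta(h)$. For $\mathcal B_p$ with fixed $p\notin\{0,\frac12,1\}$, the worst case is $\Theta(\sqrt n)$ in terms of size and $2^{\Theta(h)}$ in terms of depth, with or without cycles.

*Proof.* The upper bounds follow because $\sigma^2$ is at most the total responsibility.

For the lower bounds, wrap the networks of Example 8 and Theorem 10 with $L=1$. Every winning coalition contains $\rho_0$, so $a_i(s)\le i/(n-1)$ for $s\ne\rho_0$. By Hoeffding's inequality, the sizes with $i/(n-1)>(1+p)/2$ have total weight $e^{-\Omega(n)}$. Hence

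$$\sigma^2\ge\frac{1-p}{2}\Big(\mathcal B_p(S\setminus\{\rho_0\})-ne^{-\Omega(n)}\Big),$$

which gives the stated rates. ∎

## 6 Conclusion

In acyclic systems, the Banzhaf value retains a form of efficiency: mutually exclusive states share at most one unit of pessimistic responsibility. This depends on the coin being exactly fair. With any other fixed bias in $(0,1)$, acyclic systems of logarithmic depth overcount as much as arbitrary simple games, up to a constant factor. For mixtures, the maximal density determines the overcounting factor up to the mass at $0$, $\frac12$ and $1$.

**Future Work:** The proof of Theorem 6 evaluates each state after its successors, and we do not know whether the theorem or Corollary 7 holds with cycles. For such systems, our bound on the Banzhaf total in terms of depth is only $h\,8^h$. It also remains to close the gap between $h/2-O(\log h)$ and $h$ in the acyclic case.

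## References

- Bahmani, S.; Ibsen-Jensen, R.; Paul, S.; Schewe, S.; Slivovsky, F.; Tang, Q.; Wojtczak, D.; and Zhu, S. 2026. The Complexity of Games with Randomised Control. arXiv:2601.07775.
- Baier, C.; van den Bossche, R.; Klüppelholz, S.; Lehmann, J.; and Piribauer, J. 2024. Backward Responsibility in Transition Systems Using General Power Indices. *AAAI*.
- Baier, C.; Klatt, R.; Klüppelholz, S.; Korn, M.; and Lehmann, J. 2025. Backward Responsibility in Transition Systems Beyond Safety. Extended version, arXiv:2506.05192.
- Cox, J. T.; and Durrett, R. 1991. Nonlinear Voter Models. In *Random Walks, Brownian Motion, and Interacting Particle Systems*, 189–201.
- Dilworth, R. P. 1950. A Decomposition Theorem for Partially Ordered Sets. *Annals of Mathematics* 51.
- Dubey, P.; Neyman, A.; and Weber, R. J. 1981. Value Theory Without Efficiency. *Mathematics of Operations Research* 6.
- Dubey, P.; and Shapley, L. S. 1979. Mathematical Properties of the Banzhaf Power Index. *Mathematics of Operations Research* 4.
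- Hoory, S.; Magen, A.; and Pitassi, T. 2006. Monotone Circuits for the Majority Function. *APPROX-RANDOM*.
- Machta, J.; DeDeo, S.; Mertens, S.; and Moore, C. 2011. Parallel Complexity of Random Boolean Circuits. arXiv:1102.3310.
- Mascle, C.; Baier, C.; Funke, F.; Jantsch, S.; and Kiefer, S. 2021. Responsibility and Verification: Importance Value in Temporal Logics. *LICS*.
- O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.
- Razborov, A. A. 1995. Bounded Arithmetic and Lower Bounds in Boolean Complexity. In *Feasible Mathematics II*.
- Valiant, L. G. 1984. Short Monotone Formulae for the Majority Function. *Journal of Algorithms* 5.

## Appendix: Proof of Proposition 11

The first bound is Lemma 1. By Lemma 4, a state that is critical for $v$ is critical for some $v_i$. Since $k\le h$, it suffices to bound the expected number of critical states for a fixed $v_i$ by $(4/\lambda)^h$. We work in $G_i$ and fix an order on the states.

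Call a set *closed* if it contains no terminal of value 0, each of its non-terminal states in $C$ has a successor in it, and each of its other non-terminal states has all successors in it. The winning region of *Safe* is the largest closed set. To *pin* a state is to make it a terminal of value 1. We use two facts.

**(P1)** Pinning winning states does not change the winning region. Indeed, the old region stays closed, and its union with the new region is closed without the pins.

**(P2)** The value of a non-terminal state $u$ is the maximum (if $u\in C$) or minimum (otherwise) of its successors' values in the game with $u$ pinned. If $u$ is winning, this follows from (P1). Conversely, if this maximum or minimum is 1, the winning region with $u$ pinned is closed without the pin.

*A path to the critical state.* Let $s\notin C$, $v_i(C)=0$ and $v_i(C\cup\{s\})=1$. Let $W$ be the winning region for $C\cup\{s\}$. We construct a path $u_0u_1\ldots$ with $u_0=\rho_i$. Write $W_j$ for the winning region for $C$ with $u_0,\ldots,u_j$ pinned, and $W_{-1}$ for the region without pins. We maintain $u_j\in W\setminus W_{j-1}$. In particular, $u_j$ is non-terminal and new, and $W_{j-1}\subseteq W_j\subseteq W$ by (P1).

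Suppose $u_j\ne s$, and put $c_j=[u_j\in C]$. By (P2):

- if $c_j=1$, some successor of $u_j$ is in $W$ and none is in $W_j$;
- if $c_j=0$, all successors are in $W$ and some successor is outside $W_j$.

In both cases, let $u_{j+1}$ be the first successor in $W\setminus W_j$. The construction must end with $u_\ell=s$ for some $\ell$. As $s$ is then pinned, $W_\ell=W$. By (P2), $s$ has successors both inside and outside $W$.

From a successor outside $W$, take a shortest path outside $W$ to a terminal of value 0. Append it to $\rho_0\ldots\rho_{i-1}u_0\ldots u_\ell$, and continue along $\rho$ if the terminal is not bad. The result is a counterexample, so $\ell<h$.

*Changing owners.* Let $C'$ be any coalition that agrees with $C$ outside the path. Its winning region with $u_0,\ldots,u_j$ pinned lies between $W_j$ and $W$. The first inclusion holds because $W_j$ contains none of $u_{j+1},\ldots,u_\ell$ and thus stays closed. The second holds because pinning the whole path gives $W$.

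Call $j<\ell$ *marked* if $u_j$ has a successor outside $W\setminus W_j$. By the two cases above, every such successor has value $1-c_j$ for $C'$ with $u_0,\ldots,u_j$ pinned. We now specify $C'$ by its membership bits $c_j'=[u_j\in C']$:

$$c_0'=0,\qquad c_{j+1}'=\begin{cases}c_j&\text{if $j$ is marked,}\\ c_j'&\text{otherwise.}\end{cases}$$

We claim that $u_j$ has value $c_j'$ for $C'$ with $u_0,\ldots,u_{j-1}$ pinned. By (P2), it suffices to find a successor of value $c_j'$ when $u_j$ is pinned as well. We use downward induction on $j$.

- For $j=\ell$, successors of both values exist.
- For marked $j$, the state $u_{j+1}$ has value $c_j$ and another successor has value $1-c_j$.
- For unmarked $j$, the state $u_{j+1}$ has value $c_j'$.

*Decoding.* Record $C'$ and, for each $j<\ell$, the bit $c_j$ and whether $j$ is marked. This determines the path. If $j$ is unmarked, $u_{j+1}$ is the first successor of $u_j$. If $j$ is marked, it is the first successor of value $c_j$ for $C'$ with $u_0,\ldots,u_j$ pinned. We then recover $s=u_\ell$ and $C$, so the encoding is injective.

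The pair $(C,s)$ contributes $p^{|C|}(1-p)^{n-1-|C|}$ to the expected number of critical states. This is at most $\lambda^{-(\ell+1)}$ times the probability of $C'$. For each $C'$, there are at most $4^\ell$ records of length $\ell$. The expectation is therefore at most

$$\sum_{\ell=0}^{h-1}4^\ell\lambda^{-(\ell+1)}\le\left(\frac4\lambda\right)^h.\qquad∎$$
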